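# A Generalized Second Order Sufficient Condition in Multiobjective Optimization Can Fail Persistently Below the Sobolev Class $W^{2,n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of dos Santos, Rojas-Medar and de Oliveira certifies local weak efficiency in $C^{1,1}$ problems on $\mathbb R^n$ by testing the Cominetti–Correa derivative of a Lagrangian. This article finds the least Sobolev exponent for which the test remains correct for almost every perturbation. For differentiable data in $W^{2,q}_{\rm loc}$, $q\ge n\ge2$, and fixed weights, the test is correct for almost all linear perturbations of the objectives and shifts of the constraints. When $q=n$, we assume that the tangent cone spans $\mathbb R^n$. In the other direction, for $1\le p<n$ we construct an unconstrained problem whose $p$ objectives lie in $C^{1,\alpha}_{\rm loc}\cap W^{2,q}_{\rm loc}$ for all $\alpha<1$ and $q<n$. After every perturbation from a fixed ball of $C^{1,1}$, and for every choice of weights, the test accepts uncountably many points of this problem. None of the accepted points is locally weakly efficient.

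**Keywords.** Multiobjective optimization, generalized second order conditions, generic optimality conditions, Sobolev functions, persistent counterexamples.

## 1. Introduction and Formulation of the Problem

Second order sufficient conditions serve to single out solutions among stationary points. When the data have no Hessian, a generalized second derivative is computed in each relevant direction and required to be positive. Some regularity is then needed to pass from the individual directions to a whole neighborhood.

The usual requirement is a locally Lipschitz gradient. It was used by Cominetti and Correa [4] for their derivative, and by Ginchev, Guerraggio and Rocca [8] for Dini derivatives. Bednařík and Pastor [1] reduced it to $\ell$-stability, a Lipschitz type bound at the point itself; see [7] for vector problems. Derivatives of Hadamard type need no such bound (Ivanov [9]), because the direction varies inside the limit.

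Dos Santos, Rojas-Medar and de Oliveira [14, Theorem 4.3] proved a sufficient condition of Cominetti–Correa type for multiobjective problems with $C^{1,1}$ data on $\mathbb R^n$. They illustrate it with the objectives $|x|^{3/2}$ and $|x-1|^{3/2}$, which are not $C^{1,1}$. On the line this does no harm, since the condition forces convexity near the point. It does suggest asking whether the test can be trusted in several variables when the gradients are Hölder continuous and the second derivatives are merely integrable.

A counterexample at one point would not settle this question. Second order conditions often behave well for almost every perturbation of a problem, even when they fail for the problem itself. This was shown by Spingarn and Rockafellar [15] for smooth data and by Drusvyatskiy, Ioffe and Lewis [5] for semialgebraic data. Our purpose is to find the regularity at which perturbation stops repairing the test.

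We consider the problems

$$
\begin{aligned}
&\text{minimize} && \big(f_1(x)-\langle a_1,x\rangle,\dots,f_p(x)-\langle a_p,x\rangle\big)\\
&\text{subject to} && g_i(x)\le b_i,\quad i=1,\dots,m,\\
&&& x\in S,
\end{aligned}\tag{PF$_{a,b}$}
$$

where $n\ge2$, $m\ge0$, $S\subseteq\mathbb R^n$ is open, and $(a,b)\in(\mathbb R^n)^p\times\mathbb R^m$. As in [14], the functions $f_j,g_i$ are always assumed continuous and Gâteaux differentiable. The feasible set is denoted by $\mathbb F$. A feasible point is a *local weakly efficient solution* if, in some neighborhood of it, no feasible point makes every objective strictly smaller.

The critical exponent turns out to be $n$. For data in $W^{2,q}_{\rm loc}$ with $q\ge n$ and for fixed weights, the test is correct for almost every $(a,b)$, under a constraint qualification when $q=n$ (Theorem 3.1). Our main result, Theorem 4.1, concerns $q<n$ and unconstrained problems with $p<n$ objectives. It gives a whole $C^{1,1}$ ball of problems on which the test accepts points for every weight and is wrong every time. The gradients are Hölder continuous of every order below one.

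Some ingredients come from other fields. For $q>n$, Theorem 3.1 rests on the classical argument that $W^{1,q}$ mappings preserve null sets (Marcus and Mizel [13]). This property can fail for $q=n$ (see Malý and Martio [12]). In that case we use the test itself to obtain an oscillation bound of the Radó–Reichelderfer type studied by Malý [11]. Below $W^{2,n}$, Liu and Malý [10] constructed convex functions whose Hölder gradients map a null set onto a set of positive measure. Convex functions cannot deceive the test, however. Our example must combine such concentration with nonconvexity that no fixed direction detects. Its persistence comes from a covering property like that of the blenders of Bonatti and Díaz [2].

Section 2 describes the test and the facts we use about Sobolev functions. Section 3 proves the positive result, and Section 4 constructs the example.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball and $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$. The letter $C$ denotes constants that may change from line to line.

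### 2.1. The generalized second order derivative and the test

The derivative introduced in [4] is

$$
f^{\circ\circ}(x;u,v):=\limsup_{y\to x,\ s,t\downarrow0}\frac{f(y+su+tv)-f(y+su)-f(y+tv)+f(y)}{st}.
$$

We abbreviate

$$
f^-(x;u):=-f^{\circ\circ}(x;u,-u)=\liminf_{y\to x,\ s,t\downarrow0}\frac{[f(y+su)-f(y)]-[f(y-tu+su)-f(y-tu)]}{st}.\tag{2.1}
$$

The Lagrangian is $L_{r,v}:=\sum_j r_jf_j+\sum_i v_ig_i$. A *weight* is a vector $r\in\mathbb R^p_+$ with $\sum_jr_j=1$. The Bouligand cone $B(\mathbb F,x)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in\mathbb F$ and $t_k\downarrow0$.

**Definition 2.1.** *A point $x\in\mathbb F$ is accepted with weight $r$ if there is $v\in\mathbb R^m_+$ such that*

$$
\nabla L_{r,v}(x)=\sum_jr_ja_j,\qquad v_i(g_i(x)-b_i)=0\quad(i=1,\dots,m),
$$

*and $L_{r,v}^-(x;u)>0$ for all $u\in B(\mathbb F,x)\setminus\{0\}$.*

Theorem 4.3 of [14] says that, for $C^{1,1}$ data, accepted points are local weakly efficient solutions.

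**Lemma 2.1.** *Let $f$ be continuous near $x$ and let $u\ne0$.*

(a) *If $\nabla h$ is $\kappa$-Lipschitz near $x$, then $(f+h)^-(x;u)$ lies between $f^-(x;u)-\kappa|u|^2$ and $f^-(x;u)+\kappa|u|^2$.*

(b) *If $f-\kappa|\cdot|^2$ is convex on all segments parallel to $u$ in a neighborhood of $x$, then $f^-(x;u)\ge2\kappa|u|^2$.*

(c) *One has*
$$f^-(x;u)\le\liminf_{y\to x,\ t\downarrow0}\frac{f(y+tu)+f(y-tu)-2f(y)}{t^2}.$$
*In particular, if $f^-(x;u)>0$, then $t\mapsto f(x+tu)$ is convex near $0$.*

*Proof.* The quotient in (2.1) has absolute value at most $\kappa|u|^2$ for $h$. It equals $2|u|^2$ for $|\cdot|^2$, and it is nonnegative for a function convex along the line in question. This gives (a) and (b). For (c), take $s=t$, and recall that a continuous, locally midpoint convex function on an interval is convex. □

### 2.2. Sobolev functions

**Proposition 2.1.** *Let $h\in W^{2,q}_{\rm loc}(S)$ be continuous, with $n\le q<\infty$, and let $Q\subset S$ be a closed cube of side $\ell$. The following hold with $C=C(n,q)$.*

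(a) *At almost every $x\in S$, the function $w\mapsto h(x+w)$ equals a polynomial of degree at most two up to $o(|w|^2)$.*

(b) *There is an affine function $h_Q$ with $\sup_Q|h-h_Q|\le C\ell\|\nabla^2h\|_{L^n(Q)}$. Moreover,*
$$\operatorname{osc}_Qh\le C\big(\|\nabla h\|_{L^n(Q)}+\ell\|\nabla^2h\|_{L^n(Q)}\big).$$

(c) *If $q>n$, then $h\in C^1$ and $\operatorname{osc}_Q\nabla h\le C\ell^{1-n/q}\|\nabla^2h\|_{L^q(Q)}$.*

Part (a) is due to Calderón and Zygmund [3]. Parts (b) and (c) are the Sobolev–Poincaré and Morrey inequalities, rescaled from the unit cube; see [6, Chapter 7].

We also use Whitney's covering lemma [16, Chapter VI]. After subdividing the Whitney cubes, it takes this form: every bounded open set $O$ is a countable union of closed cubes $Q$ whose concentric triples $3Q$ lie in $O$ and cover each point at most $C(n)$ times.

## 3. Validity for Almost Every Perturbation

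**Theorem 3.1.** *Let $f_j,g_i\in W^{2,q}_{\rm loc}(S)$ with $n\le q<\infty$, and fix a weight $r$. For almost every $(a,b)$ the following holds. Suppose that $x$ is accepted with weight $r$ in (PF$_{a,b}$) and, if $q=n$, that $B(\mathbb F,x)$ spans $\mathbb R^n$. Then there is $\kappa>0$ such that*

$$
\sum_jr_j\big(f_j(y)-f_j(x)-\langle a_j,y-x\rangle\big)\ge\kappa|y-x|^2\tag{3.1}
$$

*for all feasible $y$ near $x$. In particular, $x$ is a local weakly efficient solution.*

The spanning condition is automatic when no constraint is active. It also follows from the Mangasarian–Fromovitz condition. Indeed, the vectors $u$ with $\langle\nabla g_i(x),u\rangle<0$ for all active $i$ then form a nonempty open subset of $B(\mathbb F,x)$.

*Proof.* Let $\Sigma$ be the null set where some $f_j$ or $g_i$ lacks the expansion in Proposition 2.1(a).

Suppose first that an accepted point $x$ lies outside $\Sigma$. Let $\frac12\langle Tw,w\rangle$ be the quadratic term in the expansion of $L_{r,v}$ at $x$. By Lemma 2.1(c), $\langle Tu,u\rangle>0$ on $B(\mathbb F,x)\setminus\{0\}$.

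If (3.1) failed, there would be feasible $y_k\to x$, $y_k\ne x$, at which its left side is less than $|y_k-x|^2/k$. We may assume that $(y_k-x)/|y_k-x|\to u\in B(\mathbb F,x)$. Since $v_i(g_i(y_k)-g_i(x))\le0$, we get

$$
L_{r,v}(y_k)-L_{r,v}(x)-\langle\nabla L_{r,v}(x),y_k-x\rangle<|y_k-x|^2/k.
$$

Hence $\langle Tu,u\rangle\le0$, a contradiction.

It remains to show that, for almost every $(a,b)$, no point as in the statement belongs to $\Sigma$. Fix $I\subseteq\{1,\dots,m\}$, an integer $M\ge1$ and an open set $S'$ with compact closure in $S$. Let $\mathcal N\subset\mathbb R^n\times\mathbb R^I$ be the set of vectors

$$
\big(\nabla L_{r,v}(x),\,g_I(x)\big)
$$

of norm at most $M$, where $x\in\Sigma\cap S'$, $v$ is supported in $I$, and $|v|\le M$. When $q=n$, we also require unit vectors $u_1,\dots,u_n$, depending on $(x,v)$, such that

$$
|\det(u_1,\dots,u_n)|\ge1/M,\qquad t\mapsto L_{r,v}(x+tu_k)\ \text{ is convex on }[-1/M,1/M]\ \text{ for each }k.\tag{3.2}
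$$

Take for $I$ the active set of the point in question. By Lemma 2.1(c), each parameter to be excluded is sent into one of countably many sets $\mathcal N$ by the corresponding surjective linear map $(a,b)\mapsto(\sum_jr_ja_j,b_I)$. So it suffices to prove that $\mathcal N$ is null.

Define a finite measure on $S'$ by

$$
d\mu=\Big(1+\sum_h\big(|\nabla h|^q+|\nabla^2h|^q\big)\Big)dx,
$$

where $h$ runs over the $f_j$ and $g_i$. Given $0<\varepsilon<M^{-n}$, choose an open set $O$ with $\Sigma\cap S'\subset O\subset S'$ and $\mu(O)<\varepsilon$. Cover $O$ by cubes as in Section 2.2.

Let $Q$ be one of these cubes, with center $x_Q$ and side $\ell$. Then $\ell<1/M$. Put $\theta_Q=\mu(3Q)^{1/n}$. We claim that there is an affine map $\pi_Q:\mathbb R^I\to\mathbb R^n$ such that

$$
|\nabla L_{r,v}(x)-\pi_Q(v)|+|g_I(x)-g_I(x_Q)|\le C\theta_Q\tag{3.3}
$$

for all pairs $(x,v)$ in the definition of $\mathcal N$ with $x\in Q$. Here $C$ is independent of $Q$ and $\varepsilon$.

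The bound on $g_I$ follows from Proposition 2.1(b). If $q>n$, take $\pi_Q(v)=\nabla L_{r,v}(x_Q)$ and use Proposition 2.1(c), together with

$$
\ell^{1-n/q}\|\nabla^2h\|_{L^q(Q)}\le\mu(Q)^{1/n-1/q}\mu(Q)^{1/q}\le\theta_Q.
$$

If $q=n$, let $\pi_Q(v)$ be the gradient of the affine function $\sum_jr_j(f_j)_{3Q}+\sum_iv_i(g_i)_{3Q}$. Let $\rho$ be $L_{r,v}$ minus this affine function, so that $\sup_{3Q}|\rho|\le C\ell\theta_Q$. By (3.2),

$$
\pm\ell\langle\nabla\rho(x),u_k\rangle\le\rho(x\pm\ell u_k)-\rho(x)\le C\ell\theta_Q.
$$

The determinant bound now gives $|\nabla\rho(x)|\le C\theta_Q$. This proves (3.3).

Thus the part of $\mathcal N$ arising from $Q$ lies in the ball of radius $M$, within distance $C\theta_Q$ of an affine subspace of codimension at least $n$. Its outer measure is at most $C\theta_Q^n=C\mu(3Q)$. Summing over the cubes bounds the outer measure of $\mathcal N$ by $C\varepsilon$. □

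## 4. Persistent Failure Below the Exponent $n$

Throughout this section $1\le p<n$. Put

$$
\nu=\frac{e_p+\dots+e_n}{\sqrt{n-p+1}},\qquad\Theta=\operatorname{diag}(1,2,\dots,n),\qquad U=\Big\{u:|Pu|^2\ge\frac{|u|^2}{2n}\Big\},
$$

where $P$ is the orthogonal projection onto $\nu^\perp$.

The model function will be a paraboloid with a narrow valley along $\nu$ and a row of pits on the valley floor. The valley keeps the function convex in the directions of $U$. Under suitable linear perturbations every pit contains a stationary point, and each pit but the last has a lower one next to it.

We repeat the model inside the pits, rescaling by $\Theta$ each time. Every fixed direction eventually enters $U$ under these rescalings, so the test never sees the descent.

### 4.1. The model function

Fix $\chi\in C_c^\infty(\operatorname{int}\mathbb B)$ with $0\le\chi\le1$ and $\chi=1$ on $\frac12\mathbb B$. Fix also a smooth convex function $H\ge0$ on $\mathbb R^n$ such that

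$$
H(y)=\tfrac12|y|^2\ \text{ on }\mathbb B,\qquad|\nabla H|\le2,\qquad|\nabla^2H(y)|\le\frac C{1+|y|}.
$$

One may take $H$ radial, with a nondecreasing radial derivative that equals $t$ on $[0,1]$ and $2$ for large $t$. For $t\ge1$ and $M\in\{P,\Theta\}$, define

$$
\beta_{t,M}(y)=\chi(y)\big(t^{-1}H(tMy)-2n\big).
$$

On $\mathbb B$, the second factor is convex, has values in $[-2n,0]$, and has gradient of norm at most $2n$. By the product rule, there is $K\ge1$, independent of $t$, such that

$$
-K\le\beta_{t,M}\le0,\qquad|\nabla\beta_{t,M}|\le K,\qquad\nabla^2\beta_{t,M}\succeq-K\,\mathrm{Id}.\tag{4.1}
$$

Furthermore,

$$
\beta_{t,M}(y)=\tfrac t2|My|^2-2n\quad\text{if }|y|\le\tfrac12\text{ and }|My|\le\tfrac1t,\tag{4.2}
$$

and $|\nabla^2\beta_{t,\Theta}(y)|\le C(1+\min\{t,1/|y|\})$.

**Lemma 4.1.** *There are constants $\delta\in(0,1)$, $\varepsilon_0>0$, $\Lambda_*\ge1$ and a positive multiple $d$ of $\nu$, with $|d|\le\frac14$, that have the following property. Put $\xi^*=\frac\delta2\nu$ and $W=\xi^*+\frac\delta8\mathbb B$. For every $\Lambda\ge\Lambda_*$ and $0<\lambda\le\delta/(16n)$, there are $\psi\in C_c^\infty(\operatorname{int}\mathbb B)$, a finite set $\Gamma\subset\mathbb R^n$, and pairwise disjoint ellipsoids*

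$$
D_\zeta=y_\zeta+\tfrac\lambda\Lambda\Theta^{-1}\mathbb B\subset\tfrac14\mathbb B,\qquad\zeta\in\Gamma,
$$

*such that the following hold for $F(y)=\frac12|y|^2+\psi(y)$.*

(i) *$|\psi|+|\nabla\psi|\le C$, $|\nabla^2\psi|\le C\Lambda$, and $\|\nabla^2\psi\|_{L^q}\le C_q$ for $1\le q<n$. The total volume of the $D_\zeta$ is at most $C\Lambda^{-n}$. These constants do not depend on $\Lambda$ or $\lambda$.*

(ii) *$\langle\nabla^2F(y)u,u\rangle\ge\frac12|u|^2$ for all $y$ and all $u\in U$.*

(iii) *$\nabla^2F=\Lambda\Theta^2$ on $D_\zeta$, and $\nabla F(y_\zeta)=\lambda\Theta\zeta$.*

(iv) *$F(y+d)-F(y)-\langle\nabla F(y),d\rangle\le-\varepsilon_0$ for $y\in D_\zeta$.*

(v) *For every $\xi\in W$, at least two points $\zeta\in\Gamma$ satisfy $|(\lambda\Theta)^{-1}\xi-\zeta-\xi^*|\le\delta/16$.*

*Proof.* Set

$$
\sigma=\frac1{2K},\qquad\tau=\frac\sigma{2nK},\qquad\delta=\frac\tau{2n},\qquad\varepsilon=\frac\delta{16\sqrt n}.
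$$

Take an integer $\ell>2/\varepsilon$ and put $J=\ell^n$. Color the lattice $\varepsilon\mathbb Z^n$ by its residue classes modulo $\ell\varepsilon\mathbb Z^n$, numbered $0,\dots,J-1$. Distinct points of the same color are more than $2$ apart.

Next choose $N\ge32J/\delta$, and put $d=2\nu/N$ and $z_i=id$ for $0\le i\le J$. Then $|z_i|\le\delta/16$. This choice is possible because $\delta$ and $J$ do not depend on $N$.

*The valley.* Let $\gamma=\sigma\beta_{N,P}$. By (4.1), $\nabla^2\gamma\succeq-\frac12\mathrm{Id}$. The open balls of radius $1/N$ about the $z_i$ are disjoint. On all of them, (4.2) gives $\gamma(y)=\frac12\sigma N|Py|^2-2n\sigma$. Hence, on these balls,

$$
\langle\nabla^2\gamma\,u,u\rangle\ge\frac{\sigma N}{2n}|u|^2\qquad(u\in U).\tag{4.3}
$$

*The pits.* Let $M_0=\mathrm{Id}+\sigma NP$. For $\Lambda\ge\max\{16,\tau N\}$, put $t=\Lambda/(\tau N)$ and

$$
\pi(y)=\frac\tau N\beta_{t,\Theta}(Ny)-\frac12\chi\Big(\frac{\Lambda y}{2\delta}\Big)\langle M_0y,y\rangle.
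$$

Both terms are supported in $\{|y|<1/N\}$. The Hessian of the first is at least $-\frac{\sigma N}{2n}\mathrm{Id}$ everywhere. By (4.2), it equals $\Lambda\Theta^2$ for $|y|\le2\delta/\Lambda$. The second term is supported in this smaller ball, and its Hessian is bounded independently of $\Lambda$. So, if $\Lambda\ge\Lambda_*$ with $\Lambda_*$ large enough,

$$
\nabla^2\pi\succeq-\frac{\sigma N}{2n}\mathrm{Id}.\tag{4.4}
$$

Define

$$
\psi(y)=\gamma(y)+\sum_{i=0}^J\pi(y-z_i).
$$

Property (ii) follows from (4.3) and (4.4) on the balls of radius $1/N$, and from $\nabla^2\gamma\succeq-\frac12\mathrm{Id}$ elsewhere. The functions $\pi$ and $\nabla\pi$ are bounded independently of $\Lambda$, and $|\nabla^2\pi(y)|\le C(1+\min\{\Lambda,1/|y|\})$. This gives the bounds on $\psi$ in (i).

On the ball $|y-z_i|\le\delta/\Lambda$, the second term of $\pi(y-z_i)$ cancels the Hessian $M_0$ of $\frac12|y|^2+\gamma$. Therefore

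$$
\nabla F(y)=z_i+\Lambda\Theta^2(y-z_i)\qquad\text{for }|y-z_i|\le\delta/\Lambda.\tag{4.5}
$$

*The ellipsoids.* Let $W'=\xi^*+\frac\delta4\mathbb B$ and

$$
\Gamma=\{\zeta\in\varepsilon\mathbb Z^n:\lambda\Theta(\zeta+\mathbb B)\subset W'\}.
$$

For $\zeta\in\Gamma$ of color $i$, put

$$
D_\zeta=z_i+\Lambda^{-1}\Theta^{-2}\big(\lambda\Theta(\zeta+\mathbb B)-z_i\big).
$$

Every point of $W'$ is within $\delta$ of $z_i$, so $D_\zeta$ lies in the ball in (4.5). This gives (iii), the volume bound, and $D_\zeta\subset\frac\delta8\mathbb B$. Ellipsoids of different colors lie in disjoint balls. Those of the same color are disjoint because the balls $\zeta+\mathbb B$ are.

Let $y\in D_\zeta$, with $\zeta$ of color $i\le J-1$. Translation by $d$ carries pit $i$ to pit $i+1$ and preserves $|Py|$. Thus $\psi(y+d)=\psi(y)$. Also $\nabla F(y)\in W'$, so $\langle\nabla F(y),\nu\rangle\ge\delta/4$. Consequently,

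$$
F(y+d)-F(y)-\langle\nabla F(y),d\rangle=\langle y-\nabla F(y),d\rangle+\tfrac12|d|^2\le|d|\Big(\frac\delta8-\frac\delta4+\frac\delta{32}\Big).
$$

This proves (iv) with $\varepsilon_0=|d|\delta/16$.

Finally, let $\xi\in W$. Every vertex $\zeta$ of a lattice cube containing $(\lambda\Theta)^{-1}\xi-\xi^*$ satisfies the inequality in (v). The set $\lambda\Theta(\zeta+\mathbb B)$ then contains $\xi$ and has diameter at most $2n\lambda\le\delta/8$. So it lies in $W'$, and $\zeta\in\Gamma$. □

The next lemma will be used to make the test reject the true solutions.

**Lemma 4.2.** *For all $\varepsilon,M>0$ there is a nonpositive $\vartheta\in C_c^\infty(\mathbb R^n)$ such that $\langle\nabla^2\vartheta(y)u,u\rangle\ge-\varepsilon|u|^2$ for all $y$ and all $u\in U$, while $\langle\nabla^2\vartheta(0)\nu,\nu\rangle<-M$.*

*Proof.* Choose $\kappa>0$ so that the Hessian of $\kappa\chi(y)\langle y,\nu\rangle^2$ has norm at most $1/(2n)$. For $t\ge2$, let

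$$
\vartheta(y)=\frac\varepsilon K\Big(\beta_{t,P}(y)-\kappa t\,\chi(ty)\langle y,\nu\rangle^2\Big).
$$

The second term in parentheses has Hessian of norm at most $t/(2n)$, and on its support $\nabla^2\beta_{t,P}=tP$. Together with (4.1), this gives the bound on $U$. Since $\langle\nabla^2\vartheta(0)\nu,\nu\rangle=-2\varepsilon\kappa t/K$, it suffices to take $t$ large. □

### 4.2. Iteration of the model

**Proposition 4.1.** *There are a compact set $E\subset\mathbb B$ and a function $\varphi:\mathbb R^n\to\mathbb R$ such that $\varphi\in C^{1,\alpha}_{\rm loc}\cap W^{2,q}_{\rm loc}$ for all $0<\alpha<1$ and $1\le q<n$, $\varphi(x)\ge|x|^2-C$, and the following hold.*

(a) *Let $x\in E$, $\kappa>0$, and let $V$ be a subspace with $\dim V\le n-p$. In some neighborhood of $x$, the function $\varphi-\kappa|\cdot|^2$ is convex on every segment with direction in $V$. In particular, $\varphi^-(x;u)=+\infty$ for all $u\ne0$.*

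(b) *Let $x\in E$, and let $Z$ be a linear complement of $\operatorname{span}\{e_1,\dots,e_{p-1}\}$. Then*
$$
\liminf_{w\to0,\ w\in Z}\frac{\varphi(x+w)-\varphi(x)-\langle\nabla\varphi(x),w\rangle}{|w|^2}=-\infty.
$$

(c) *If $Y:\mathbb R^n\to\mathbb R^n$ is $1$-Lipschitz and $|Y(0)|\le1$, then the equation $\nabla\varphi(x)=Y(x)$ has uncountably many solutions in $E$.*

(d) *For every $x\notin E$ there is $u\ne0$ with $\varphi^-(x;u)=-\infty$.*

*Proof.* We first build a function $\varphi_\infty$ satisfying (b) and (c). We then modify it outside $E$ to obtain (d), and check (a) last.

*Step 1: construction.* For $k\ge0$, put

$$
A_k=R^{(k+1)^2},\qquad\Lambda_k=\frac{A_{k+1}}{A_k},\qquad\lambda_k=A_k^{-1/2},\qquad\eta_0=R,\qquad\eta_{k+1}=\lambda_k\eta_k.
$$

Here $R\ge4$ is fixed so large that $\Lambda_k\ge\Lambda_*$ and $\lambda_k\le\delta/(16n)$ for all $k$. Note that $\eta_k\le R^{1-k^3/6}$. Let $\psi_k$ and $F_k$ be given by Lemma 4.1 for $(\Lambda_k,\lambda_k)$, and put

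$$
X_k=\frac{\eta_k}{A_k}\Theta^{-k},\qquad s_k=\frac{\eta_k^2}{A_k}.
$$

We define smooth functions $\varphi_k$ and compact sets $E_k$ by induction. Each $E_k$ is a finite disjoint union of *cells of level $k$*, of the form $c+X_k\mathbb B$, and

$$
\nabla^2\varphi_k=A_k\Theta^{2k}\quad\text{on }E_k.\tag{4.6}
$$

Start with $E_0=\mathbb B$ and $\varphi_0(x)=\frac R2|x|^2-R\langle\xi^*,x\rangle$. Given level $k$, define $\Phi_k(c+X_ky)=s_k\psi_k(y)$ on each cell, and $\Phi_k=0$ outside $E_k$. Let $\varphi_{k+1}=\varphi_k+\Phi_k$. For $x=c+X_ky$ with $y\in\mathbb B$, we have

$$
\begin{aligned}
\varphi_{k+1}(x)&=\varphi_k(c)+\langle\nabla\varphi_k(c),x-c\rangle+s_kF_k(y),\\
\nabla\varphi_{k+1}(x)&=\nabla\varphi_k(c)+\eta_k\Theta^k\nabla F_k(y),\\
\nabla^2\varphi_{k+1}(x)&=A_k\Theta^k\nabla^2F_k(y)\Theta^k.
\end{aligned}\tag{4.7}
$$

The *children* of the cell are the sets $c+X_kD_\zeta=(c+X_ky_\zeta)+X_{k+1}\mathbb B$. They lie in its interior. Let $E_{k+1}$ be the union of all children. Lemma 4.1(iii) gives (4.6) at level $k+1$. Finally, put $E=\bigcap_kE_k$.

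*Step 2: regularity.* By Lemma 4.1(i),

$$
|\Phi_k|\le Cs_k,\qquad|\nabla\Phi_k|\le Cn^k\eta_k,\qquad|\nabla^2\Phi_k|\le Cn^{2k}A_{k+1}.
$$

The $\alpha$-Hölder seminorm of $\nabla\Phi_k$ is therefore at most $Cn^{2k}\eta_k^{1-\alpha}A_{k+1}^\alpha$. This is summable for each $\alpha<1$, since $\eta_k\le R^{1-k^3/6}$.

The same lemma gives $\operatorname{vol}E_{k+1}\le C\Lambda_k^{-n}\operatorname{vol}E_k$, so $\operatorname{vol}E_k\le C^{k+1}A_k^{-n}$. For $1\le q<n$, it follows that

$$
\int|\nabla^2\Phi_k|^q\le C_q(n^{2k}A_k)^q\operatorname{vol}E_k\le C_q\,C^{k+1}n^{2kq}R^{-(n-q)(k+1)^2}.
$$

The $q$-th roots of these bounds are summable. Thus $\varphi_\infty=\varphi_0+\sum_k\Phi_k$ has the stated regularity. It is smooth outside $E$.

*Step 3: property (b) for $\varphi_\infty$.* Write $Z$ as the graph of a linear map

$$
T:\operatorname{span}\{e_p,\dots,e_n\}\to\operatorname{span}\{e_1,\dots,e_{p-1}\}.
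$$

The nonzero vector $w_k=X_kd+TX_kd$ belongs to $Z$. It equals $X_k(d+d_k)$, where

$$
d_k=\Theta^kT\Theta^{-k}d,\qquad|d_k|\le\|T\|\Big(\frac{p-1}p\Big)^k\to0.
$$

Let $x\in E$, and write $x=c+X_ky$ in its cell of level $k$. Then $y$ lies in some $D_\zeta$. For large $k$, the point $y+d+d_k$ lies in $\mathbb B$, where $|\nabla F_k|\le C$. So Lemma 4.1(iv) and (4.7) yield

$$
\varphi_{k+1}(x+w_k)-\varphi_{k+1}(x)-\langle\nabla\varphi_{k+1}(x),w_k\rangle\le s_k(-\varepsilon_0+C|d_k|).
$$

For $j>k$ we have $\eta_j/\eta_k\le\lambda_k^{j-k}$, and hence

$$
2\sup|\Phi_j|+|\langle\nabla\Phi_j(x),w_k\rangle|\le Cs_j+C\eta_j\|\Theta^jX_k\|\le Cs_k(n\lambda_k)^{j-k}.
$$

The sum of these terms over $j>k$ is $o(s_k)$. For large $k$ we obtain

$$
\varphi_\infty(x+w_k)-\varphi_\infty(x)-\langle\nabla\varphi_\infty(x),w_k\rangle\le-\tfrac12\varepsilon_0s_k\le-\tfrac12\varepsilon_0A_k|w_k|^2,
$$

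since $|w_k|\le\eta_k/A_k$. As $w_k\to0$ and $A_k\to\infty$, this proves (b).

*Step 4: property (c) for $\varphi_\infty$.* Call a cell of level $k$ with center $c$ *good* if

$$
\xi:=(\eta_k\Theta^k)^{-1}\big(Y(c)-\nabla\varphi_k(c)\big)\in W.
$$

The cell of level $0$ is good, because there $\xi=\xi^*+Y(0)/R$ and $1/R\le\delta/8$.

Consider a good cell and its child indexed by $\zeta$, with center $c'$. By (4.7) and Lemma 4.1(iii),

$$
\nabla\varphi_{k+1}(c')=\nabla\varphi_k(c)+\eta_{k+1}\Theta^{k+1}\zeta.
$$

The vector attached to the child is therefore

$$
\xi'=(\lambda_k\Theta)^{-1}\xi-\zeta+(\eta_{k+1}\Theta^{k+1})^{-1}\big(Y(c')-Y(c)\big).
$$

The last term has norm at most

$$
\frac{|c'-c|}{\eta_{k+1}}\le\frac1{\lambda_kA_k}=\lambda_k\le\frac\delta{16}.
$$

By Lemma 4.1(v), every good cell has at least two good children.

So there are uncountably many nested sequences of good cells, and they shrink to distinct points of $E$. Along such a sequence, the centers $c_k$ satisfy $|Y(c_k)-\nabla\varphi_k(c_k)|\le n^k\eta_k\to0$. Since $\nabla\varphi_k\to\nabla\varphi_\infty$ uniformly, the limit point solves $\nabla\varphi_\infty=Y$.

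*Step 5: modification outside $E$.* Let

$$
\Omega_0=\mathbb R^n\setminus E_1,\qquad\Omega_k=(\operatorname{int}E_k)\setminus E_{k+1}\quad(k\ge1).
$$

These open sets are pairwise disjoint and miss $E$. Every point outside $E$ lies in the closure of one of them. Choose a dense sequence $(x_i)_{i\ge1}$ in their union. Define $k(i)$ by $x_i\in\Omega_{k(i)}$, and put $u_k=\Theta^{-k}\nu$.

We choose inductively smooth functions $\omega_i\le0$ with compact support in $\Omega_{k(i)}$, and numbers $t_i\in(0,1/i)$, subject to three requirements.

1. The norms of $\omega_i$ in $C^{1,i/(i+1)}(\mathbb R^n)$ and $W^{2,n}(\mathbb R^n)$ are at most $2^{-i}$.
2. $\langle\nabla^2\omega_i\,u,u\rangle\ge-2^{-i-2}|\Theta^{k(i)}u|^2$ whenever $\Theta^{k(i)}u\in U$.
3. The function $G_i=\varphi_\infty+\omega_1+\dots+\omega_i$ satisfies
$$
G_i(x_j+t_ju_{k(j)})+G_i(x_j-t_ju_{k(j)})-2G_i(x_j)<-j\,t_j^2\qquad(j\le i).\tag{4.8}
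$$

At stage $i$, take

$$
\omega_i(x)=\theta^2\,\vartheta\big(\Theta^{k(i)}(x-x_i)/\theta\big),
$$

with $\vartheta$ from Lemma 4.2 for $\varepsilon=2^{-i-2}$. This gives requirement 2. The second derivative of $G_i$ at $x_i$ in the direction $u_{k(i)}$ does not depend on $\theta$. It is less than $-i$ if $M$ in Lemma 4.2 is large enough.

Now take $\theta>0$ small. This secures the support condition and requirement 1, and preserves the finitely many strict inequalities (4.8) with $j<i$. A small $t_i$ then gives (4.8) for $j=i$.

Define $\varphi=\varphi_\infty+\sum_i\omega_i$. It has the stated regularity. It also has the stated growth, since $\varphi-\varphi_0$ is bounded. We have $\varphi\le\varphi_\infty$, and the two functions have the same values and gradients on $E$. So (b) and (c) hold for $\varphi$.

Each point of $\overline{\Omega_k}$ is the limit of a subsequence of $(x_j)$ with $k(j)=k$. Letting $i\to\infty$ in (4.8) and applying Lemma 2.1(c), we get $\varphi^-(x;u_k)=-\infty$ for all $x\in\overline{\Omega_k}$. This is (d).

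*Step 6: property (a).* Since $\dim V^\perp\ge p$, there is a nonzero $z\in V^\perp$ whose first $p-1$ coordinates vanish. The unit vectors

$$
\hat z_j=\Theta^{-j}z/|\Theta^{-j}z|
$$

converge to $\pm e_i$, where $i\ge p$ is the index of the first nonzero coordinate of $z$. Hence $\langle\hat z_j,\nu\rangle^2\to1/(n-p+1)\ge1/n$.

Every $u\in\Theta^jV$ is orthogonal to $\hat z_j$, and so $|Pu|^2\ge\langle\hat z_j,\nu\rangle^2|u|^2$. Thus there is $k_0\ge1$ with $\Theta^jV\subset U$ for all $j\ge k_0$.

Fix $k\ge k_0$ and $u\in V$. Consider a smooth approximant $G=\varphi_l+\omega_1+\dots+\omega_i$ with $l>\max\{k,k(1),\dots,k(i)\}$. At a point of $E_j\setminus E_{j+1}$, where $k\le j<l$, the only corrections $\omega_{i'}$ that contribute are those with $k(i')=j$. By (4.7), Lemma 4.1(ii) and requirement 2,

$$
\langle\nabla^2G\,u,u\rangle\ge\Big(\frac{A_j}2-\frac14\Big)|\Theta^ju|^2\ge\frac{A_k}4|u|^2.
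$$

On $E_l$ the last bound follows from (4.6), so it holds throughout $E_k$.

Letting $i,l\to\infty$, we see that $\varphi-\frac{A_k}8|\cdot|^2$ is convex on every segment with direction in $V$ inside a cell of level $k$. Each $x\in E$ is interior to such a cell, and $A_k\to\infty$. This proves the first assertion of (a). The second follows from Lemma 2.1(b), because $n-p\ge1$. □

### 4.3. The multiobjective example

**Theorem 4.1** (Persistent failure). *Let $1\le p<n$. There are functions $f_1,\dots,f_p$ on $\mathbb R^n$, belonging to $C^{1,\alpha}_{\rm loc}\cap W^{2,q}_{\rm loc}$ for all $0<\alpha<1$ and $1\le q<n$, with the following property. Let $h_1,\dots,h_p$ be any differentiable functions such that each $\nabla h_j$ is $1$-Lipschitz and $|\nabla h_j(0)|\le1$. Then, in the problem*

$$
\text{minimize}\quad\big(f_1(x)+h_1(x),\dots,f_p(x)+h_p(x)\big)\quad\text{subject to}\quad x\in\mathbb R^n,
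$$

(i) *for every weight $r$, uncountably many points are accepted with weight $r$;*

(ii) *no accepted point is a local weakly efficient solution;*

(iii) *for every weight $r$, the weighted sum of the objectives has a global minimizer. This point is weakly efficient, and it is not accepted with any weight.*

*Proof.* With $\varphi$ from Proposition 4.1, put

$$
f_j(x)=5n\,\varphi(x)+4n\langle e_j,x\rangle\quad(j<p),\qquad f_p(x)=5n\,\varphi(x).
$$

Write $\tilde f_j=f_j+h_j$. Fix a weight $r$ and let $L=\sum_jr_j\tilde f_j$.

The function $L-5n\varphi$ has a Lipschitz gradient. By Lemma 2.1(a) and Proposition 4.1(a),(d), a point $x$ is accepted with weight $r$ exactly when $x\in E$ and $\nabla L(x)=0$. This equation reads $\nabla\varphi(x)=Y(x)$, where

$$
Y(x)=-\frac1{5n}\Big(4n\sum_{j<p}r_je_j+\sum_jr_j\nabla h_j(x)\Big).
$$

The field $Y$ is $1$-Lipschitz and $|Y(0)|\le1$. So (i) follows from Proposition 4.1(c).

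For (ii), let $x$ be accepted with weight $r$, and consider the linear map

$$
w\mapsto\big(\langle\nabla\tilde f_j(x)-\nabla\tilde f_p(x),w\rangle\big)_{j<p}\in\mathbb R^{p-1}.
$$

Since $x\in\mathbb B$, we have $|\nabla h_j(x)|\le2$. On $\operatorname{span}\{e_1,\dots,e_{p-1}\}$, the map is therefore $4n\,\mathrm{Id}$ plus a map of norm at most $4\sqrt{p-1}<4n$. It is invertible there, so its kernel $Z$ is a complement of that span.

For $w\in Z$, the numbers $\langle\nabla\tilde f_j(x),w\rangle$ are all equal. They vanish because $\nabla L(x)=0$. Hence, for every $j$ and every $w\in Z$,

$$
\tilde f_j(x+w)-\tilde f_j(x)\le5n\big(\varphi(x+w)-\varphi(x)-\langle\nabla\varphi(x),w\rangle\big)+\tfrac12|w|^2.
$$

By Proposition 4.1(b), the right side is negative for some arbitrarily small $w\in Z$. All objectives then decrease together, which proves (ii).

Finally, $L$ is coercive because $\varphi(x)\ge|x|^2-C$. It has a global minimizer, and no point can improve every objective at a minimizer of $L$. By (ii), this weakly efficient point is not accepted. □

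The perturbations $h_j=-\langle a_j,\cdot\rangle$ with $|a_j|\le1$ are allowed in Theorem 4.1. Combining it with Theorem 3.1 gives the exact exponent.

**Corollary 4.1.** *Let $1\le p<n$ and $1\le q<\infty$, and consider unconstrained problems on $\mathbb R^n$. The following assertion holds if and only if $q\ge n$: for all objectives in $C^1\cap W^{2,q}_{\rm loc}$ and every weight $r$, for almost every $a$, all points accepted with weight $r$ are local weakly efficient solutions.*

**Remark 4.1.** The words "almost every" cannot be replaced by "every" for any finite $q$. In Step 1 of Proposition 4.1, keep only one child of each cell, and omit Step 5. Then $E$ is a single point, and the proofs of (a) and (b) are unchanged. Moreover,

$$
\|\nabla^2\Phi_k\|_{L^q}\le Cn^{2k}A_{k+1}\eta_k^{n/q},
$$

which is summable for every finite $q$. Form the $f_j$ as above and subtract the common linear function that makes this point stationary for a given weight. The point is accepted, and the proof of (ii) shows that it is not locally weakly efficient.

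**Remark 4.2.** By Proposition 4.1(a), at the accepted points of Theorem 4.1 both

$$
\frac{\langle\nabla L(x+tu),u\rangle}t\qquad\text{and}\qquad\frac{2\big(L(x+tu)-L(x)\big)}{t^2}
$$

tend to $+\infty$ as $t\downarrow0$, for every $u\ne0$. So tests based on the lower Dini or Peano derivative accept these points as well. Taking $p=1$, we see that the $C^{1,1}$ and $\ell$-stability hypotheses in the scalar results of [8] and [1] cannot be replaced by $C^{1,\alpha}\cap W^{2,q}$ with $\alpha<1$ and $q<n$. This is so even if the conclusion is required only for a dense set of linear perturbations.

Two questions remain open. We do not know whether the spanning condition in Theorem 3.1 can be removed when $q=n$. We also have not determined the critical exponent for $p\ge n$ independently perturbed objectives, since our construction needs a critical subspace of dimension at least two.

**Resumo.** Determina-se o menor expoente de Sobolev para o qual uma condição suficiente de segunda ordem, baseada na derivada de Cominetti–Correa, é válida para quase toda perturbação. Para dados diferenciáveis em $W^{2,q}_{\rm loc}$, $q\ge n\ge2$, e pesos fixos, o teste é correto para quase toda perturbação linear dos objetivos e translação das restrições; quando $q=n$, supõe-se que o cone tangente gera $\mathbb R^n$. Para $1\le p<n$, constrói-se um problema irrestrito com $p$ objetivos em $C^{1,\alpha}_{\rm loc}\cap W^{2,q}_{\rm loc}$, para todos $\alpha<1$ e $q<n$. Após qualquer perturbação numa bola fixa de $C^{1,1}$, e para quaisquer pesos, o teste aceita uma infinidade não enumerável de pontos, nenhum deles localmente fracamente eficiente.

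**Palavras-chave.** Otimização multiobjetivo, condições de segunda ordem generalizadas, condições genéricas de otimalidade, funções de Sobolev, contraexemplos persistentes.
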